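# Mixing Time of the Gibbs Sampler with Randomly Permuted Sweeps

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consider an irreducible Gibbs sampler on a finite state space, with mixing measured by Pearson $\chi^2$-distance from the worst starting point. We prove that sweeping through the components in a fresh random order is slower than the continuous time random scan by at most a factor of order $\log\log(1/\pi_{\min})$, where $\pi_{\min}$ is the smallest positive target probability. The constant is universal, and the order of the factor cannot be improved. If the non-zero conditional probabilities are bounded below by a constant, both scans are within the same factor of every state-independent visiting schedule, with time counted in visits to the most visited component. For positive spin systems of this kind on $d$ sites the factor is $O(\log d)$. The main tool is a hypercontractive inequality for a randomly ordered product of updates. An example shows that the general comparison fails in total variation.

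*Keywords*: GIBBS SAMPLER; HYPERCONTRACTIVITY; LOGARITHMIC SOBOLEV INEQUALITY; MIXING TIME; PEARSON $\chi^2$-DISTANCE; RANDOM PERMUTATION SCAN

## 1. INTRODUCTION

The Gibbs sampler is usually run in sweeps that visit each of its $d$ components once, whereas most of its quantitative theory concerns the random scan. Liu *et al.* (1995) connected the two. They measured convergence by Pearson $\chi^2$-distance and, viewing the random scan as a mixture of visiting orders, deduced its geometric convergence from that of a sweep. We study the mixture itself, which is the random permutation scan of Roberts and Sahu (1997). In the same distance, and for every irreducible finite target, we show that it needs at most $O\{\log\log(1/\pi_{\min})\}$ times as many updates as the continuous time random scan.

Diaconis (2013) and Levin and Peres (2017) raised the question of whether systematic and random scans have total variation mixing times within a factor $O(\log d)$ of each other. Roberts and Rosenthal (2015) and He *et al.* (2016) found targets for which they do not. Chlebicka *et al.* (2025) proved that a spectral gap for one of these scans implies a gap for all. The sharp quantitative version, due to Gaitonde and Mossel (2024), loses a factor of order $d^2\log(1/\pi_{\min})$ in the mixing time, and the $d^2$ is unavoidable when the order is fixed. For systems of bounded degree, Blanca and Rafid (2026) obtained mixing in $O(\log d)$ sweeps from approximate tensorization of entropy. Our upper bound needs fresh random orders, but it has no power of $d$ and no restriction on the interactions.

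Randomly ordered products have also been studied in optimization; see Recht and Ré (2012), Sun *et al.* (2020) and the preprint *Tight complexity of randomly permuted coordinate descent* (2026). Matrix bounds of that kind concern contraction in a Hilbert space, for which we claim no novelty. Even a perfect comparison of spectral gaps leaves a factor $\log(1/\pi_{\min})$ in the mixing time, and this is of order $d$ for a spin system. We show instead that a permuted sweep inherits the smoothing effect of the logarithmic Sobolev inequalities satisfied by the random scan.

Section 2 fixes the notation. Section 3 proves the hypercontractive inequality and derives convergence bounds. Section 4 contains the comparisons with the random scan and with arbitrary schedules. Section 5 gives an application and shows that neither the factor nor the distance can be changed.

## 2. DEFINITIONS AND A BASIC INEQUALITY

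Let $\pi$ be the distribution of $X=\{x(1),\ldots,x(d)\}$, with support $\Omega$. Expectations $E$, inner products and norms $\|\cdot\|_p$ are taken under $\pi$. The update of component $i$ is the operator
$$P_if=E\{f(X)\mid x(j),\ j\ne i\},$$
an orthogonal projection in $L^2(\pi)$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. We assume throughout the following condition.

(a) The set $\Omega$ is finite, has at least two points, and is connected by single-component updates.

Put $\Lambda=\log(1/\pi_{\min})$ and $\ell=1+\log(1+\Lambda)$.

**Definition 1.** The *random scan* and the *permutation scan* have operators
$$H_t=\exp\Big\{-t\sum_{i=1}^d(I-P_i)\Big\},\qquad F_p=\frac1{d!}\sum_\sigma P_{\sigma(d)}\cdots P_{\sigma(1)},$$
the last sum being over all permutations.

Thus $H_t$ makes a Poisson number of updates, with mean $td$, at independent uniform indices. The operator $F_p^n$ makes $n$ sweeps in independent uniform orders. Both are self-adjoint, and for both a unit of time costs $d$ updates on average.

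**Definition 2.** For a Markov kernel $K$ that preserves $\pi$, with density $k(x,y)=K(x,y)/\pi(y)$, let
$$\chi^2(K)=\max_x\|k(x,\cdot)-1\|_2^2 .$$
The *mixing times* of the two scans are
$$\tau_r=\min\{t:\chi^2(H_t)\le\tfrac14\},\qquad \tau_p=\min\{n:\chi^2(F_p^n)\le\tfrac14\}.$$

The density $g$ of $KK^*$ satisfies
$$|g(x,y)-1|=|\langle k(x,\cdot)-1,\,k(y,\cdot)-1\rangle|\le\chi^2(K).\tag{1}$$
Hence, after twice the mixing time, every transition probability is within 25% of its limit.

**Definition 3.** A *density* is a function $f\ge0$ with $Ef=1$, and its entropy is $\operatorname{Ent}(f)=E(f\log f)$. Write
$$e_i(a)=\langle a,(I-P_i)a\rangle,\qquad \mathcal E(a)=\sum_i e_i(a).$$
The *logarithmic Sobolev constant* is the largest $\alpha$ such that $\alpha\operatorname{Ent}(a^2)\le\mathcal E(a)$ whenever $\|a\|_2=1$.

Expansion about a constant gives $2\alpha\operatorname{var}(g)\le\mathcal E(g)$. A non-constant function of one component has $\mathcal E(g)\le\operatorname{var}(g)$, so $\alpha\le\frac12$.

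The following lemma shows that an update registers the roughness of the functions on both sides of it.

**Lemma 1.** Let $a,b\ge0$ with $\|a\|_2=\|b\|_2=1$, and let $0<s\le\frac12$. Then
$$\langle P_i(a^{2-2s}),\,b^{2s}\rangle\le\big[\{1-e_i(a)\}\{1-e_i(b)\}\big]^s .$$

*Proof.* Draw $X$ from $\pi$ and obtain $Y$ by updating component $i$. The left-hand side equals
$$E\big[\{a(X)^2\}^{1-2s}\{a(X)b(Y)\}^{2s}\big],$$
which is at most $\langle P_ia,b\rangle^{2s}$ by Hölder's inequality. Since $P_i$ is positive semidefinite, $\langle P_ia,b\rangle^2\le\langle P_ia,a\rangle\langle P_ib,b\rangle$. ∎

## 3. PERMUTATION SCAN

### 3.1. Hypercontractivity

The usual analysis of the random scan relies on every component having a chance to be updated next, so that each step involves the whole sum $\mathcal E$. In the middle of a sweep the components already visited have no such chance. However, if we remember only the *set* of visited components, each of them has a chance of having been updated *last*. Looking forwards accounts for one part of $\mathcal E$ and looking backwards accounts for the rest.

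For $0\le s\le\frac12$ write $\|f\|_{(s)}=\|f\|_{1/(1-s)}$. These norms run from $L^1$ to $L^2$.

**Theorem 1.** Let $0<s_0\le s_1\le\cdots\le s_{nd}\le\frac12$ and $c_1,\ldots,c_{nd}\ge0$. Suppose that, for every $k$ and every $a\ge0$ with $\|a\|_2=1$,
$$(s_k-s_{k-1})\operatorname{Ent}(a^2)\le\frac{s_{k-1}}d\,\mathcal E(a)+c_k.\tag{2}$$
Then, for every $f$,
$$\|F_p^nf\|_{(s_{nd})}\le\exp\Big(\sum_kc_k\Big)\,\|f\|_{(s_0)} .$$

*Proof.* It suffices to treat $n=1$ and a non-zero $f\ge0$. For $S\subset\{1,\ldots,d\}$ define
$$u_\emptyset=f,\qquad u_S=\frac1{|S|}\sum_{i\in S}P_iu_{S\setminus i}.$$
Thus $u_S$ is the result of the updates in $S$, averaged over their order, and $u_{\{1,\ldots,d\}}=F_pf$. When $|S|=k$, put $N_S=\|u_S\|_{(s_k)}>0$ and define $a_S\ge0$ by
$$u_S=N_S\,a_S^{2-2s_k}.$$
Then $\|a_S\|_2=1$.

Let $k\ge1$ and $\delta=s_k-s_{k-1}$. Jensen's inequality under the density $a_S^2$, followed by condition (2), gives
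$$\langle u_S,a_S^{2s_{k-1}}\rangle=N_S\,E(a_S^{2-2\delta})\ge N_S\,e^{-\delta\operatorname{Ent}(a_S^2)}\ge N_S\exp\{-s_{k-1}\mathcal E(a_S)/d-c_k\}.$$
We bound the same inner product from above by inserting the recursion for $u_S$ and applying lemma 1 with $s=s_{k-1}$. The result is
$$N_S\le\frac{e^{c_k}}k\sum_{i\in S}N_{S\setminus i}\Big[e^{\mathcal E(a_S)/d}\{1-e_i(a_{S\setminus i})\}\{1-e_i(a_S)\}\Big]^{s_{k-1}}.\tag{3}$$

Let $\sigma$ be a uniform permutation, let $S_k=\{\sigma(1),\ldots,\sigma(k)\}$, and write $a_k=a_{S_k}$. Iteration of inequality (3) yields
$$\|F_pf\|_{(s_d)}\le e^{\sum c_k}\|f\|_{(s_0)}\;E_\sigma\prod_{k=1}^d\Big[e^{\mathcal E(a_k)/d}\{1-e_{\sigma(k)}(a_{k-1})\}\{1-e_{\sigma(k)}(a_k)\}\Big]^{s_{k-1}}.\tag{4}$$

Let $\phi_k$ be the average of $e_i(a_k)$ over $i\notin S_k$, with $\phi_d=0$, and let $\psi_k$ be its average over $i\in S_k$. Then $\mathcal E(a_k)/d\le\phi_k+\psi_k$. As $s_{k-1}\le s_k$, the product in (4) is at most $UV$, where
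$$U=\prod_{k=0}^{d-1}\big[e^{\phi_k}\{1-e_{\sigma(k+1)}(a_k)\}\big]^{s_k},\qquad V=\prod_{k=1}^{d}\big[e^{\psi_k}\{1-e_{\sigma(k)}(a_k)\}\big]^{s_{k-1}}.$$

First reveal $\sigma$ forwards. Given $\sigma(1),\ldots,\sigma(k)$, we know $a_k$ and all factors of $U$ with index less than $k$, while $\sigma(k+1)$ is uniform outside $S_k$. Since $2s_k\le1$, concavity bounds the conditional mean of the square of factor $k$ by
$$\{e^{\phi_k}(1-\phi_k)\}^{2s_k}\le1.$$
Therefore $E_\sigma U^2\le1$.

Next reveal $\sigma$ backwards. Given $\sigma(k+1),\ldots,\sigma(d)$, we know the sets $S_k,\ldots,S_d$. Because $a_j$ depends only on the set $S_j$, we know $a_k$ and all factors of $V$ with index greater than $k$. The index $\sigma(k)$ is uniform in $S_k$, so the same calculation gives $E_\sigma V^2\le1$.

By the Cauchy–Schwarz inequality, $E_\sigma(UV)\le1$. ∎

*Remark 1.* Increasing the exponent along the dynamics is the method of Gross (1975). Davies and Simon (1984) allowed additive terms such as $c_k$, and Miclo (1997) treated a single kernel in discrete time. The use of a forward and a backward martingale is in the spirit of Lyons and Zheng (1988); here it is applied to the visiting order.

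*Remark 2.* The proof uses only that the $P_i$ are self-adjoint, positive semidefinite Markov operators. Theorem 1 therefore also covers overlapping blocks and lazy Metropolis updates.

### 3.2. Convergence Bounds

**Corollary 1.** Under condition (a) the following statements hold.

(i) If $0<s\le t\le\min\{\frac12,(1+\alpha)^ns\}$, then $\|F_p^nf\|_{(t)}\le\|f\|_{(s)}$.

(ii) For every density $f$, $\operatorname{Ent}(F_pf)\le\operatorname{Ent}(f)/(1+\alpha)$. For every $g$ with mean 0, $\|F_pg\|_2^2\le\|g\|_2^2/(1+\alpha)$.

(iii) If $0<\varepsilon<1$ and $n\ge C\{\ell+\log(1/\varepsilon)\}/\alpha$, then $\chi^2(F_p^n)\le\varepsilon$.

*Proof.* For part (i), apply theorem 1 with $c_k=0$ and $s_k=\min\{t,(1+\alpha/d)^ks\}$, noting that $(1+\alpha/d)^d\ge1+\alpha$.

A density satisfies $\log\|f\|_{(s)}=s\operatorname{Ent}(f)+o(s)$. Letting $s\to0$ in part (i), with $n=1$ and $t=(1+\alpha)s$, gives the entropy bound. Substituting $f=1+\delta g$ and letting $\delta\to0$ gives the $L^2$-bound.

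The density of a point mass at $x$ has $\|f\|_{(s)}=\pi(x)^{-s}$, which is at most $e$ for $s=1/(2+\Lambda)$. By part (i), its $L^2$-norm is at most $e$ after $C\ell/\alpha$ sweeps. Part (ii) then proves part (iii). ∎

The convergence also holds for an observer who knows the orders. Let $k_\sigma(x,\cdot)$ be the density after $n$ sweeps from $x$, conditional on all $n$ permutations.

**Corollary 2.** If $0<\varepsilon<1$ and $n\ge C\{\ell+\log(1/\varepsilon)\}/\alpha$, then for each $x$
$$E_\sigma\|k_\sigma(x,\cdot)-1\|_2^2\le\varepsilon.$$

*Proof.* Run two copies of the sampler with the same orders and independent conditional draws. This is a permutation scan for $\pi\otimes\pi$ with updates $P_i\otimes P_i$. As quadratic forms,
$$I-P_i\otimes P_i\ge\tfrac12\{(I-P_i)\otimes I+I\otimes(I-P_i)\}.$$
Logarithmic Sobolev inequalities tensorize (Gross, 1975), so the paired sampler has constant at least $\alpha/2$. Its value of $\Lambda$ is doubled.

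By corollary 1 and inequality (1), its $n$-sweep density is at most $1+\varepsilon$ everywhere. The density from $(x,x)$ to $(y,y)$ is $E_\sigma k_\sigma(x,y)^2$. Averaging over $y$ under $\pi$ finishes the proof. ∎

## 4. COMPARISON WITH OTHER SCANS

We now turn information about the mixing of another scan into inequalities of the form (2).

**Lemma 2.** If the Markov kernel $K$ preserves $\pi$ and $f$ is a positive density, then
$$E(f\log KK^*f)\le\min\big[\log\{1+\chi^2(K)\},\ 2\chi^2(K)\operatorname{Ent}(f)\big].$$

*Proof.* By Jensen's inequality the left-hand side is at most $\log(1+\|K^*f-1\|_2^2)$. We have
$$K^*f-1=\sum_x\pi(x)f(x)\{k(x,\cdot)-1\},$$
and the sum is unchanged if $f(x)$ is replaced by $f(x)-1$. Hence
$$\|K^*f-1\|_2^2\le\chi^2(K)\min(1,\|f-1\|_1^2).$$
Pinsker's inequality $\|f-1\|_1^2\le2\operatorname{Ent}(f)$ completes the proof. ∎

### 4.1. Random Scan

Results like the next lemma are classical (Davies and Simon, 1984; Diaconis and Saloff-Coste, 1996).

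**Lemma 3.** For $t\ge0$ and $a\ge0$ with $\|a\|_2=1$,
$$\operatorname{Ent}(a^2)\le2t\,\mathcal E(a)+\log\{1+\chi^2(H_t)\}.$$
Moreover $\alpha\ge1/(4\tau_r)$.

*Proof.* By continuity we may take $f=a^2>0$. Let $L=\sum_i(I-P_i)$ and $h=H_uf$. The inequality
$$\Big\{\frac{a(x)^2}{h(x)}-\frac{a(y)^2}{h(y)}\Big\}\{h(x)-h(y)\}\le\{a(x)-a(y)\}^2$$
and reversibility give
$$\frac{d}{du}E(f\log H_uf)=-\langle f/h,Lh\rangle\ge-\mathcal E(a).$$
Thus $\operatorname{Ent}(f)\le2t\,\mathcal E(a)+E(f\log H_{2t}f)$. Apply the first bound of lemma 2 with $K=H_t$, and the second with $K=H_{\tau_r}$. ∎

For $h\ge1$, let $t(h)$ be the first time at which $\log\{1+\chi^2(H_t)\}\le h$. Then $t(h)\le\tau_r$, and $t(h)=0$ for $h\ge\Lambda$.

**Theorem 2.** For every $d$ and every target satisfying condition (a),
$$\tau_p\le C\Big\{\tau_r+\sum_{j\ge0}t(2^j)\Big\}.\tag{5}$$
In particular,
$$\tau_p\le C\,\ell\,\tau_r.\tag{6}$$

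*Proof.* Let $J=\lceil\log_2(1+\Lambda)\rceil$ and $s_0=2^{-J-1}$. The density of any point mass has $\|f\|_{(s_0)}\le e^{1/2}$.

For $j=J,J-1,\ldots,1$ in turn, put $t_j=t(2^{j/2})$ and increase $s$ from $2^{-j-1}$ to $2^{-j}$ in $\lfloor2dt_j\rfloor+1$ equal increments. If $\delta$ is one such increment, lemma 3 gives
$$\delta\operatorname{Ent}(a^2)\le2\delta t_j\,\mathcal E(a)+2^{j/2}\delta\le\frac{2^{-j-1}}d\,\mathcal E(a)+2^{j/2}\delta .$$
So condition (2) holds with $c_k=2^{j/2}\delta$, and
$$\sum_kc_k\le\sum_{j\ge1}2^{-j/2-1}<\tfrac32.$$
Complete the last sweep with zero increments. By theorem 1, the $L^2$-norm of the density is at most $e^2$ after at most
$$2\sum_jt_j+J/d+1$$
sweeps. By corollary 1(ii) and lemma 3, a further $C\tau_r$ sweeps bring $\chi^2$ below $\frac14$.

It remains to simplify the count. Monotonicity gives $\sum_{j\ge1}t_j\le2\sum_{j\ge0}t(2^j)$. The random scan makes no update by time $t$ with probability $e^{-dt}$, so $e^{\Lambda-2d\tau_r}\le\frac54$. Consequently $J\le2\Lambda+1\le4d\tau_r+3$. Finally, $\tau_r\ge1/(4\alpha)\ge\frac12$ absorbs the additive constants.

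This proves inequality (5). Its sum has at most $C\ell$ non-zero terms, each at most $\tau_r$, which gives inequality (6). ∎

*Remark 3.* Inequality (5) can remove the factor $\ell$. Suppose that $1+\chi^2(H_t)\le(A\tau_r/t)^D$ for $0<t\le\tau_r$, the form of bound provided by a Nash inequality. Then $t(h)\le A\tau_re^{-h/D}$, so $\tau_p/\tau_r$ is bounded in terms of $A$ and $D$ alone.

### 4.2. Arbitrary Schedules

A *schedule* is a finite sequence of indices, deterministic or random, chosen independently of the states of the chain. It may be designed with full knowledge of $\pi$. Its *length* is $\max_iv_i$, where $v_i$ is the expected number of visits to component $i$. Thus $n$ sweeps in any orders have length $n$.

Let $\tau_*$ be the infimum of the lengths of schedules whose averaged kernel $K$ has $\chi^2(K)\le\frac14$. Clearly $\tau_*\le\min(\tau_p,\tau_r)$. For a converse we need one more condition.

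(b) Every non-zero conditional probability of one component given the others is at least $\beta$.

The entropy argument below, which iterates the chain rule along a product of conditional expectations, is due to LaRacuente (2022) and Gao and Rouzé (2022). Theorem 1 is what allows it to be applied to sweeps as an upper bound.

**Theorem 3.** Under conditions (a) and (b),
$$\max(\tau_p,\tau_r)\le C\{2+\log(1/\beta)\}\,\ell\,\tau_* .$$

*Proof.* For a positive density $f$ put $\operatorname{Ent}_i(f)=E\{f\log(f/P_if)\}$. For any $g>0$, Jensen's inequality gives
$$E\Big(f\log\frac{g\,P_if}{f\,P_ig}\Big)\le\log E\Big(\frac{g\,P_if}{P_ig}\Big)=0.$$
Equivalently,
$$E(f\log P_ig)\ge E(f\log g)-\operatorname{Ent}_i(f).\tag{7}$$

Take a schedule with $\chi^2(K)\le\frac14$. The operator $KK^*$ is an average of products in which $P_i$ occurs $2v_i$ times on average. Iterating inequality (7) from $g=f$, and using concavity of the logarithm, we obtain
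$$\operatorname{Ent}(f)\le2\sum_iv_i\operatorname{Ent}_i(f)+E(f\log KK^*f).$$
By lemma 2 the last term is at most $\frac12\operatorname{Ent}(f)$. Therefore
$$\operatorname{Ent}(f)\le4\tau_*\sum_i\operatorname{Ent}_i(f).$$

Any distribution whose atoms all have mass at least $\beta$ satisfies
$$E\{a^2\log(a^2/Ea^2)\}\le\{2+\log(1/\beta)\}\operatorname{var}(a)$$
(Diaconis and Saloff-Coste (1996), theorem A.1). Applying this to each conditional distribution gives $1/\alpha\le4\{2+\log(1/\beta)\}\tau_*$.

Corollary 1 gives $\tau_p\le C\ell/\alpha$. The corresponding bound $\tau_r\le C\ell/\alpha$ follows from theorem 3.7 of Diaconis and Saloff-Coste (1996). ∎

**Corollary 3.** Let $d\ge2$, and let $\pi$ be positive on a finite product space and satisfy condition (b). Then $\tau_p$, $\tau_r$ and $\tau_*$ are within a factor $C_\beta\log d$ of one another, where $C_\beta$ depends only on $\beta$.

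*Proof.* The conditional probability of $x(i)$ given $x(1),\ldots,x(i-1)$ is an average of full conditional probabilities. Hence $\pi_{\min}\ge\beta^d$, and theorem 3 applies. ∎

*Remark 4.* Corollary 3 holds at every temperature and on every interaction graph. It answers the question in Section 1 affirmatively for such systems, when the order is redrawn at each sweep and the distance is $\chi^2$. The logarithm is needed: for $d$ independent fair bits, $\tau_p=1$ and $\tau_r\sim\frac12\log d$.

## 5. EXAMPLES

### 5.1. Ising Models of Unbounded Degree

Let $\pi(x)\propto\exp(x^TMx/2)$ on $\{-1,1\}^d$, where $M$ is symmetric with zero diagonal. Suppose that the eigenvalues of $M$ lie in an interval of length $1-\delta$, with $\delta>0$, and that its absolute row sums are at most $R$.

Bauerschmidt and Bodineau (2019) proved that, for $\|a\|_2=1$,
$$\operatorname{Ent}(a^2)\le C_\delta\sum_iE\{a(X)-a(X^i)\}^2,$$
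where $X^i$ is $X$ with sign $i$ reversed. The conditional probabilities are at least $1/(1+e^{2R})$, so $\alpha$ is bounded below in terms of $\delta$ and $R$. By corollary 1 and inequality (1), after $O_{\delta,R}(\log d)$ permuted sweeps from any start, every configuration has probability within 25% of its target value.

### 5.2. A Target Attaining the Factor $\ell$

**Theorem 4.** There is a sequence of targets with $d=3$, satisfying condition (a), for which $\ell\to\infty$ and $\tau_p\ge c\,\ell\,\tau_r$.

Ding and Peres (2013) and Hermon (2018) showed that bounded changes to the edge weights of a network can alter its mixing time by an unbounded factor. We use the same phenomenon, with the change of weights produced by the change of scan.

*Proof. Step 1: a network as a Gibbs sampler.* Take a simple graph with vertex weights $\nu(v)$. Give each edge $e$ an orientation $(v,v')$, a small weight $\gamma_e$ and a type $w\in\{1,2\}$. The target assigns unnormalized mass $\nu(v)$ to the *vertex state* $(v,v,v)$. It assigns masses $\gamma_e$, $w\gamma_e$, $\gamma_e$ to the three *edge states*
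$$(e,v,v),\qquad(e,v',v),\qquad(e,v',v').$$
Update 2 mixes the first two of these, and update 3 mixes the last two. Update 1 mixes a vertex state with the adjacent ends of its edges. There are no other moves.

In the limit of small $\gamma_e$, update 1 sends the first edge state to $v$ and the third to $v'$. Let $q_r(w)$ and $q_p(w)$ be the probabilities in this limit, under the two scans, that an entry into an edge results in a crossing.

For the random scan, the four resistances along the edge are $1$, $(1+w)/w$, $(1+w)/w$ and $1$, in units of $1/\gamma_e$. Hence $q_r(1)=1/6$ and $q_r(2)=1/5$.

For the permutation scan, put $\eta=1/(1+w)$ and $\theta=1-\eta$. By symmetry, the probabilities of leaving at $v'$ from the three edge states at the start of a sweep have the form $\frac12-A$, $\frac12$, $\frac12+A$. Starting from the first state, the probability minus $\frac12$ is as follows for each order of the first sweep.

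| Order | 123, 132, 312 | 213 | 231 | 321 |
|---|---|---|---|---|
| Value | $-1/2$ | $-\eta/2+\theta\eta A$ | $-\eta^2/2$ | $-\eta/2$ |

The average is $-A$, so $A=(3+2\eta+\eta^2)/(12+2\theta\eta)$. An entry occurs at update 1, and averaging over the rest of that sweep gives
$$q_p(w)=\tfrac12-A(3+2\eta+\eta^2)/6.$$
Thus $q_p(1)=311/1200$ and $q_p(2)=467/1512$. The ratios $r_w=q_r(w)/q_p(w)$ are $r_1=200/311$ and $r_2=1512/2335$. All that we shall use is that $r_1\ne r_2$.

*Step 2: the network.* Take two groups of $n$ independent signs, with each sign in group $w$ flipping at rate $r_w$. Let $Y=(Y_1,Y_2)$ be the two sums and let $\nu$ be their equilibrium law. Define
$$D=\{y:\ y_1,y_2\ge n^{3/4},\ \tfrac12\le y_1/y_2\le2\}.$$
Merge the complement of $D$ into one vertex $o$ of weight 1, combining parallel edges.

For an edge $e$ at $v\in D$, let $\kappa_e$ be $\nu(v)$ times the rate at which $Y$ jumps along $e$. An edge within $D$ has the type of the group that moves, and edges to $o$ have type 1. Put
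$$\varepsilon=e^{-4n},\qquad\gamma_e=\varepsilon\kappa_e/q_r(w).$$
Then $\pi(o)\to1$ and $\Lambda$ is of order $n$, so $\ell$ is of order $\log n$.

On the time scale $1/\varepsilon$, the random scan follows $Y$ until it reaches $o$. The permutation scan follows the version of $Y$ with both flip rates equal to 1, until it reaches a neighbour of $o$.

To bound the error in these statements, note that edges are entered from a vertex of $D$ at rate $O(n\varepsilon)$. The entry rates have relative error $O(n\varepsilon)$, including the replacement of one trial per sweep by a Poisson clock. Each stay in an edge follows the limiting rule of step 1 except with probability $O(n\varepsilon)$, and its duration has an exponential tail uniformly in $n$.

By time $(\log n)/\varepsilon$ the expected number of entries is $O(n\log n)$. The total time in edges therefore exceeds $\varepsilon^{-1/2}$ with probability $O(n^2\varepsilon^{1/2})$. The chance of an entry within $\varepsilon^{-1/2}$ of a given time is $O(n\varepsilon^{1/2})$. So, at any fixed time up to $(\log n)/\varepsilon$, the laws of the stopped processes differ in total variation by
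$$O(n^2\varepsilon^{1/2})=o(4^{-n})=o\{\min_v\nu(v)\}.\tag{8}$$

*Step 3: the permutation scan is slow.* Start from $(n,n)$ with both flip rates equal to 1. Each $e^{2t}Y_w(t)$ is a martingale with variance at most $ne^{4t}$. By Doob's inequality, with probability tending to 1 both martingales stay within $n/10$ of $n$ until $t=(\log n)/10$. On this event $Y$ never reaches a neighbour of $o$. Since $\pi(o)\to1$, we obtain
$$\tau_p\ge c(\log n)/\varepsilon.$$

*Step 4: the random scan is fast.* Let $g_t(y,y')$ be the transition density, relative to $\nu$, of $Y$ killed on leaving $D$. Norms of $g_t$ are taken under $\nu$. Fix $t_0$ with $\exp(2|r_1-r_2|t_0)\ge16$.

Start from $y\in D$ and put $h=y_1^2/n\ge\sqrt n$. At time $t_0$ the means of the two sums differ by a factor of at least 8. Hoeffding's inequality therefore gives $\|g_{t_0}(y,\cdot)\|_1\le e^{-ch}$.

A sum of $n$ fair signs takes each possible value $m$ with probability at least $(n+1)^{-1}e^{-m^2/n}$. By reversibility, for large $n$,
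$$\|g_{t_0}(y,\cdot)\|_\infty\le1/\nu(y)\le e^{6h}.$$
Interpolation shows that $\|g_{t_0}(y,\cdot)\|_p\to0$ uniformly in $y$, for some fixed $p>1$.

The semigroup of the signs is a contraction from $L^p$ to $L^2$ once $\exp\{-4t\min(r_1,r_2)\}\le p-1$ (Bonami, 1970), and it dominates the killed semigroup. Hence there is a constant $t_1$ such that $\|g_t(y,\cdot)\|_2\to0$ uniformly in $y$ and $t\ge t_1$. By symmetry and the Cauchy–Schwarz inequality, $g_t(y,y')\to0$ uniformly for $t\ge2t_1$.

Let $k^0_t$ be the density of the random scan killed at $o$. By estimate (8), $k_t^0\to0$ uniformly over pairs of vertex states and $2t_1\le\varepsilon t\le4t_1$. From an edge state, a vertex state is reached by time $t_1/\varepsilon$ except with probability $O(e^{-c/\varepsilon})=o(\pi_{\min})$. Apply the strong Markov property in the first argument and then, by symmetry, in the second. This gives $k^0_{4t_1/\varepsilon}\to0$ uniformly over all pairs of states.

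Paths that visit $o$ contribute at most $1/\pi(o)$ to the density of $H_t$, by reversibility. Therefore
$$1+\chi^2(H_{2t_1/\varepsilon})\le\max_xk^0_{4t_1/\varepsilon}(x,x)+1/\pi(o)\to1.$$
Thus $\tau_r\le2t_1/\varepsilon$ for large $n$, and step 3 completes the proof. ∎

These targets do not satisfy condition (b) with a fixed $\beta$. Whether $\tau_p\le C_\beta\tau_r$ holds in the setting of corollary 3 remains open.

### 5.3. Failure in Total Variation

Let $L\ge2$, and let $\Omega$ consist of the points $(x_1,x_2,x_3)\in\{0,\ldots,L+1\}^3$ that satisfy $x_3\le x_2$ and one of the following:

(i) $x_2\le x_1\le\min(x_2+1,L)$;

(ii) $x_1=L+1$, and either $x_2\ge L$ or $x_2-x_3\ge3$.

Take $\pi(x)\propto(100L)^{x_1+x_2+x_3}$. The top state $(L+1,L+1,L+1)$ has probability above 0.97. Each update selects the largest admissible value with probability at least $1-1/(100L)$; call such an update greedy.

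Greedy updates in the order $1,2,1,2,1,2,1,2,3$ take every state to the top. Indeed, each pair $1,2$ either increases $x_2$ by 1 or sets $x_1=x_2=L+1$, and the latter must happen by the fourth pair. The random scan is therefore at the top at time 1 with probability bounded below uniformly in $L$ and in the start. Its total variation mixing time is $O(1)$.

Now start the permutation scan at $(0,0,0)$. With probability at least 0.97, all updates in the first $L-1$ sweeps are greedy. Update 3 then sets $x_3=x_2$, and at most two updates of component 2 occur between successive updates of component 3. So $x_2-x_3\le2$ and $x_2<L$ throughout, and the top is not reached. Total variation mixing thus takes at least $L$ sweeps.

Here $\Lambda=O(L\log L)$ and $\ell=O(\log L)$. The ratio of the total variation mixing times is at least of order $\Lambda/\log\Lambda$, so inequality (6) is false in that distance.
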